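\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the largest facet coefficients of the Cayley polytope\\ of Stanley's triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a poset $P$ on $[d]$, the vertical facets of the Cayley polytope of Stanley's triangulation correspond to the facet normals of the Minkowski sum $M(P)$ of its simplices. Let $H_\ell(d)$ be the largest absolute entry of a primitive facet normal of $M(P)$, over the posets whose longest chain omits $\ell$ elements. Qu and Lee proved that $H_\ell(d)=\Theta(d^{\ell-1})$ for fixed $\ell$, with upper and lower constants that differ by a factor superexponential in $\ell$, and they left the exact values open for $\ell\geq3$. We determine the growth up to a subexponential factor, uniformly in $d$:
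\[
H_\ell(d)=\Bigl(\Bigl(\frac{3\sqrt3}{8}+o(1)\Bigr)\frac{d}{\sqrt\ell}\Bigr)^{\ell-1}\qquad\text{as }\ell\to\infty\text{ and }d/\ell\to\infty.
\]
The constant comes from the spanning trees of $4$-regular graphs of large girth. We also settle the case $\ell=3$: for every $d\geq5$, $H_3(d)=\lfloor(d-2)^2/3\rfloor$, except that it is one less for $d=8,11,14,\ldots$.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a poset $P$ on $[d]$ with linear extensions $\sigma^0,\ldots,\sigma^p$, the simplices $\Delta_k:=\{x: 0\leq x_{\sigma^k_1}\leq\cdots\leq x_{\sigma^k_d}\leq1\}$ triangulate the order polytope of $P$ (see \cite{Stanley}). We study the size of the coefficients needed to describe their \emph{Cayley polytope}
\[
\D:=\conv\bigl(\textstyle\bigcup_{k=0}^p(\Delta_k\times\{\ev_k\})\bigr)\subset\R^{d}\times\R^p,\qquad \ev_0:=\mathbf 0 .
\]
This is the strongest relaxation of a mixed-integer model in which binary variables select a cell containing $x$, as in piecewise-linear interpolation. A facet of $\D$ is \emph{vertical} if its inequality involves $x$. By the Cayley trick, the $x$-coefficient vectors of the vertical facets are the facet normals of $M(P):=\Delta_0+\cdots+\Delta_p$ (see \cite[Corollary~3.2]{QL}).

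Qu and Lee \cite{QL} showed that these normals are controlled by the number $\ell(P)$ of elements outside a longest chain. Lifting the facets of the individual simplices produces all vertical facets exactly when $\ell(P)\leq1$ \cite[Theorem~3.6]{QL}. To measure what happens beyond that case, they introduced
\[
H_\ell(d):=\max\{\lVert\alpha\rVert_\infty:\ \alpha\text{ a primitive facet normal of }M(P),\ P\text{ a poset on }[d],\ \ell(P)=\ell\}.
\]
They proved that $H_2(d)=d-2$ and that, for each $\ell\geq2$,
\begin{equation}\label{eq:old}
\frac1{(\ell-1)^{\ell-1}}\leq\liminf_{d\to\infty}\frac{H_\ell(d)}{d^{\ell-1}}\leq\limsup_{d\to\infty}\frac{H_\ell(d)}{d^{\ell-1}}\leq\frac{(\ell+1)^{(\ell+1)/2}}{2^\ell(\ell-1)!}
\end{equation}
(see \cite[Theorems~4.6 and~4.17, Corollary~4.20]{QL}). The $(\ell-1)$-st roots of the two ends of \eqref{eq:old} are asymptotic to $1/\ell$ and $\mathrm e/(2\sqrt\ell)$. For $\ell=3$ they placed the leading constant in $[1/3,1/2]$, and they asked for the exact values and the sharp constants, the first unknown value being $H_3(7)$ \cite[Remark~4.29]{QL}.

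At the other end of the range, where $P$ is an antichain, $H_{d-1}(d)$ is the largest facet coefficient of a $0/1$-polytope in $\R^d$ \cite[Remark~3.7, Proposition~4.3]{QLsums}. It is $d^{d/2}2^{-O(d)}$ by work of Alon and V\~u (see \cite{AlonVu} and \cite[Section~5]{Ziegler}). Sums and Cayley polytopes of a prescribed number of these simplices are treated in \cite{QLsums,QLthree}.

\smallskip
\noindent\emph{Contributions.}
Put $\kappa:=3\sqrt3/8=0.6495\ldots$. By Theorem~\ref{thm:upper}, for all $3\leq\ell<d$,
\[
H_\ell(d)\leq\tfrac54(\ell+1)\Bigl(\frac{\kappa\,(d-1)}{\sqrt{\ell-1}}\Bigr)^{\ell-1}.
\]
By Theorem~\ref{thm:main}, the base $\kappa$ is sharp: $H_\ell(d)^{1/(\ell-1)}\sim\kappa d/\sqrt\ell$ whenever $\ell$ and $d/\ell$ tend to infinity, at any relative speed. This lowers the upper bound in \eqref{eq:old} by an exponential factor and raises the lower bound by a factor $\ell^{(1/2-o(1))\ell}$. It also gives $H_\ell(d)^{1/(\ell-1)}=\Theta(d/\sqrt\ell)$ on the entire range $2\leq\ell<d$ (Corollary~\ref{cor:range}).

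For $\ell=3$ we find the exact value for every $d\geq5$ (Theorem~\ref{thm:three}): the coprime-grid construction of \cite[Theorem~4.22]{QL} is always optimal. In particular, the leading constant is $1/3$, and $H_3(7)=8$. For $\ell=4$ we narrow the interval for the leading constant from $[1/27,1/2]$ to $[4/81,0.26]$ (Corollary~\ref{cor:four}).

Our starting point is the encoding of a facet normal by a labeled digraph, which we take from the proof of \cite[Theorem~4.26]{QL}. It leads to maximizing the determinant of the cycle sums of a graph of given size. This resembles the problem of shortest periodic networks, whose Euclidean solutions are cubic graphs (see \cite{AGB}). Here the labels correspond to $\pm1$ flows, which cannot be conserved at a vertex of degree three. The resulting loss is just large enough to make degree four optimal.

\smallskip
\noindent\emph{Outline.}
Section~\ref{sec:prelim} recalls maximizing blocks and sets up the digraph. Section~\ref{sec:three} treats $\ell=3$. Section~\ref{sec:upper} proves the general upper bound, and Section~\ref{sec:lower} the matching lower bound.

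\smallskip
\noindent\emph{Notation.}
We write $\ev_S$ for the indicator vector of a set $S$, $\ev$ for the vector of ones, and $J$ for a matrix of ones. For a vector $\alpha$, we put $\alpha(S):=\sum_{i\in S}\alpha_i$, and $\alpha_S$ is its restriction to $S$. The Frobenius norm is $\lVert\cdot\rVert_F$, and logarithms are natural.

\section{Preliminaries}\label{sec:prelim}

\subsection{Maximizing blocks}
Let $P^{(m,\ell)}$ be the poset on $V=C\sqcup E$ formed by a chain $C=\{c_1\prec\cdots\prec c_m\}$, $m\geq1$, and a set $E$ of $\ell$ isolated elements. For $d=m+\ell$, it attains $H_\ell(d)$ (see \cite[Section~4.3]{QL}). From now on, a \emph{facet normal} is a facet normal of $M(P^{(m,\ell)})$.

Let $\alpha\in\R^V$, and let $\sigma$ be a linear extension. A position $q\in\{0,\ldots,d\}$ is \emph{minimal} if it minimizes the prefix sum $\alpha_{\sigma_1}+\cdots+\alpha_{\sigma_q}$. The entries between two consecutive minimal positions form a \emph{maximizing block}. Its \emph{endpoint indices} $i\leq j$ are the numbers of chain elements in the two prefixes. Thus the block is $\{c_{i+1},\ldots,c_j\}\cup A$ for some $A\subset E$, and
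\[
\Sigma_i-\Sigma_j=\alpha(A),\qquad\text{where }\Sigma_i:=\alpha_{c_1}+\cdots+\alpha_{c_i}.
\]

\begin{lemma}[{\cite[Lemmas~2.5 and~4.5]{QL}}]\label{lem:QL}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item A vector $\alpha\neq0$ is a facet normal if and only if the indicator vectors of the maximizing blocks of all linear extensions span $\alpha^\perp$.
\item A primitive facet normal with $\lVert\alpha\rVert_\infty\geq2$ satisfies $\lVert\alpha\rVert_\infty\leq\max_{S\subset E}|\alpha(S)|$. In particular, $\alpha_E\neq0$.
\end{enumerate}
\end{lemma}

The next lemma uses the cyclic symmetry of the simplices, which also underlies \cite[Lemma~3.5]{QL}.

\begin{lemma}\label{lem:rotate}
For every primitive facet normal $\alpha$ and every $c\in C$, there is a primitive facet normal $\alpha'$ with $\alpha'_E=\pm\alpha_E$ and $\alpha'(V)=|\alpha_c|$.
\end{lemma}

\begin{proof}
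Adjoin an element $c_0$ with $\alpha_{c_0}:=-\alpha(V)$. Linear extensions correspond to the circular arrangements of $V\cup\{c_0\}$ in which $c_0,\ldots,c_m$ occur in this circular order, and positions correspond to gaps between neighbors. The total sum is zero, so the minimal gaps do not depend on where summation starts. They cut the circle into runs, namely the maximizing blocks and one run containing $c_0$.

By Lemma~\ref{lem:QL}(a), $\alpha$ is a facet normal exactly when every vector that sums to zero on all these runs, for all arrangements, is a multiple of the extended $\alpha$. This condition and primitivity are preserved by renumbering $c_0,\ldots,c_m$ cyclically, and by reversing the circle while negating $\alpha$. Renumber so that $c$ becomes $c_0$, and reverse if $\alpha_c>0$.
\end{proof}

\subsection{Labeled digraphs}
Digraphs may have loops and parallel arcs. Paths, cycles, and connectivity refer to the underlying graph unless we say ``directed''. Let $\Gamma$ be a connected digraph with $v$ vertices, $n$ arcs, and cycle rank $r=n-v+1$. Its \emph{cycle matrix} $Z$ is the $r\times n$ matrix whose rows are the signed incidence vectors of the fundamental cycles of a spanning tree, each oriented along its non-tree arc. Changing the tree multiplies $Z$ on the left by a unimodular matrix, and $\det ZZ^\T$ is the number $\tau(\Gamma)$ of spanning trees. If the arcs carry vector labels, we collect them as the rows of a matrix $\Pi$. The rows of $Z\Pi$ are then the signed sums of the labels around the fundamental cycles.

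Given a facet normal $\alpha$, choose $d-1$ maximizing blocks with linearly independent indicator vectors. The \emph{block digraph} has vertices $0,\ldots,m$. A chosen block with endpoint indices $i\leq j$ that meets $E$ in $A$ gives an arc $i\to j$ with label $\ev_A\in\{0,1\}^E$; we also call $A$ its label. The only directed cycles of this digraph are loops.

\begin{lemma}\label{lem:graph}
Let $\ell\geq2$, and let $\alpha$ be a primitive facet normal with $\alpha_E\neq0$. Then the block digraph is connected, it has cycle rank $\ell-1$, and $\alpha_E$ is a primitive vector spanning $\ker Z\Pi$. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $y\in\Z^E$ and $Y_0,\ldots,Y_m\in\R$ satisfy $Y_i-Y_j=y(A)$ for every arc $i\to j$ with label $A$, then $y$ is an integer multiple of $\alpha_E$.
\item The vector of signed maximal minors of $Z\Pi$ is a nonzero integer multiple of $\alpha_E$. Hence, for every $S\subset E$,
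\[
|\alpha(S)|\leq\left|\det\begin{pmatrix}Z\Pi\\ \ev_S^\T\end{pmatrix}\right|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A vector $y\in\R^V$ is orthogonal to the chosen blocks if and only if its chain prefix sums satisfy $Y_i-Y_j=y(A)$ on all arcs. The solutions are the multiples of $\alpha$, so no nonzero solution vanishes on $E$. Hence the digraph is connected, and its cycle rank is $(d-1)-m=\ell-1$. Consequently, a vector $y_E$ extends to a solution exactly when $Z\Pi y_E=0$. The extension is unique, and it is integral if $y_E$ is. Thus $\alpha_E$ spans $\ker Z\Pi$ and is primitive. Statements (a) and (b) follow.
\end{proof}

\section{A chain and three elements: the exact value}\label{sec:three}

Throughout this section $\ell=3$ and $s:=d-2\geq3$, so a block digraph has $s$ vertices and $s+1$ arcs. Put
\[
F(s):=\begin{cases}s^2/3-1,&\text{if }3\mid s\text{ and }s\geq6,\\ \lfloor s^2/3\rfloor,&\text{otherwise.}\end{cases}
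\]
We show that $H_3(d)=F(s)$, bounding first the entries on $E$ and then those on the chain. We use
\begin{equation}\label{eq:numeric}
\max\bigl\{s,\ \lfloor(s+1)^2/4\rfloor-1,\ \lfloor2(s+1)^2/9\rfloor\bigr\}\leq F(s).
\end{equation}
For $s=3,4,5,6$, both sides equal $3,5,8,11$. For $s\geq7$, the left side is at most $(s+1)^2/4-1\leq s^2/3-1$.

\subsection{Digraphs of cycle rank two}
On $\R^2$, let $\lVert(x,y)\rVert:=\max\{|x|,|y|,|x-y|\}$. The unit ball is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. Checking the vertices gives $|\det(p,q)|\leq\lVert p\rVert\,\lVert q\rVert$. Furthermore,
\begin{equation}\label{eq:vertex}
\text{if $p,q$ lie in the hexagon and $|\det(p,q)|=1$, then $p$ or $q$ is a vertex.}
\end{equation}
Indeed, if $p$ is not a vertex, then $\det(\cdot,q)$ is constant on a side. So $q$ is a unit vector parallel to a side, and all such vectors are vertices.

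Part (b) of the next lemma is contained in the proof of \cite[Theorem~4.26]{QL}. Part (c) shows that the absence of directed cycles costs one arc.

\begin{lemma}\label{lem:planar}
Let $\Gamma$ be a connected digraph with $s+1$ arcs, cycle rank two, and labels in $\R^2$. Let $D:=|\det Z\Pi|$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If the labels lie in the hexagon, then $D\leq(s+1)^2/3$.
\item If the labels lie in $[-1,1]^2$, then $D\leq(s+1)^2/2$.
\item If the labels lie in $\{0,1\}^2$ and all directed cycles are loops, then $D\leq F(s)$, apart from the following exceptional case: $s=3k$, $D=3k^2$, all entries of $Z\Pi$ are divisible by $k$, and some cycle consists of $k$ forward arcs labeled $(1,0)$ and $k$ backward arcs labeled $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The arcs lying on cycles form either two arc-disjoint cycles or three internally disjoint paths with common ends.

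\emph{Two cycles.} Let their lengths be $q_1,q_2$ and their signed label sums $w_1,w_2$. Then $D=|\det(w_1,w_2)|$ is at most $q_1q_2$ in (a) and (c), and at most $2q_1q_2$ in (b). This gives (a) and (b). In (c), if one cycle is a loop, then $D\leq s$. Otherwise both cycles have arcs in both directions, so $\lVert w_i\rVert_\infty<q_i$ and neither $w_i/q_i$ is a vertex. By \eqref{eq:vertex}, $D\leq q_1q_2-1$. In either case \eqref{eq:numeric} applies.

\emph{Three paths.} Traverse the paths from the same end, and let $q_i$ and $w_i$ be their lengths and signed label sums. Then
\begin{equation}\label{eq:theta}
D=|\det(w_1,w_2)+\det(w_2,w_3)+\det(w_3,w_1)|,
\end{equation}
which is unchanged by a common translation of the $w_i$. In (a), $D\leq q_1q_2+q_2q_3+q_3q_1\leq(s+1)^2/3$. In (b), the right side of \eqref{eq:theta} is convex in each $w_i$, so we may take $w_i\in\{-q_i,q_i\}^2$. Two of these vectors, say $w_1$ and $w_2$, are parallel, and $D\leq2q_3(q_1+q_2)\leq(s+1)^2/2$.

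In (c), we cannot have one path entirely forward and another entirely backward. After exchanging the ends if necessary, each path therefore has a forward arc; let $p_i$ be its label. There is an $o\in\{0,1\}^2$ with $\sum_i\lVert p_i-o\rVert\leq2$: take a $p_i$ equal to $(0,0)$ or $(1,1)$ if there is one, and otherwise a repeated $p_i$. Put $n_i:=q_i-1+\lVert p_i-o\rVert$. Then $\lVert w_i-o\rVert\leq n_i$ and $\sum_in_i\leq s$, so
\[
D\leq n_1n_2+n_2n_3+n_3n_1\leq s^2/3.
\]

Suppose that $D>F(s)$. Then $s=3k$ and equality holds throughout. Thus $n_i=k$, $\sum_i\lVert p_i-o\rVert=2$, and the unit vectors $h_i:=(w_i-o)/k$ satisfy $\det(h_1,h_2)=\det(h_2,h_3)=\det(h_3,h_1)=\pm1$. It follows that $h_1+h_2+h_3=0$. By \eqref{eq:vertex} two of them are vertices, so the third is integral and is a vertex as well. After renumbering,
\[
(h_1,h_2,h_3)=\pm\bigl((1,0),(0,1),(-1,-1)\bigr).
\]
The rows of $Z\Pi$ are differences of the $w_i$, so they are divisible by $k$.

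The vector $kh_i$ is the sum of $p_i-o$ and $q_i-1$ points of the hexagon. As $h_i$ is a vertex and $n_i=k$, we get $p_i-o=\lVert p_i-o\rVert h_i$, and hence $p_i\in\{o,o+h_i\}$. So $p_i=o+h_i$ for exactly two indices. These are $1$ and $2$, because if $o+h_3$ lies in $\{0,1\}^2$, then $o+h_1$ and $o+h_2$ do not. Hence $q_1=q_2=k$, and the first two paths form a cycle with $2k$ arcs which, suitably oriented, has label sum $(k,-k)$. Each signed label $(x,y)$ on it must have $x-y=1$, so it is the required cycle.
\end{proof}

\begin{corollary}\label{cor:E}
Every primitive facet normal satisfies $|\alpha_e|\leq F(s)$ for all $e\in E$.
\end{corollary}

\begin{proof}
We may assume that $\alpha_E\neq0$. Delete coordinate $e$ from the labels of the block digraph, and apply Lemma~\ref{lem:planar}(c). By Lemma~\ref{lem:graph}(b), $|\alpha_e|\leq D$. In the exceptional case, two of the three columns of the original matrix $Z\Pi$ are divisible by $k$, and hence so are all its maximal minors. Then $|\alpha_e|\leq D/k=s\leq F(s)$.
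\end{proof}

\subsection{The entries on the chain}
By Lemma~\ref{lem:rotate}, it remains to bound $\alpha(V)$. We shall relabel the block digraph, using the fact that adding $Y_i-Y_j$ to a coordinate of the label of each arc $i\to j$ does not change the cycle sums.

\begin{lemma}\label{lem:total}
Every primitive facet normal with $\alpha_E\neq0$ satisfies $\alpha(V)\leq F(s)$.
\end{lemma}

\begin{proof}
Suppose that $t:=\alpha(V)>F(s)$. By Corollary~\ref{cor:E}, $t>|\alpha_e|$ for $e\in E=\{1,2,3\}$. For an arc $i\to j$ of the block digraph, we write $A$ for its label and $(x_1,x_2,x_3):=\ev_A$.

\emph{Setup.} Let $W_\pm:=\sum_{e\in E}\max\{\pm\alpha_e,0\}$, and put
\[
\delta:=W_+-t,\qquad \mu_v:=\min_{h\leq v}\Sigma_h,\qquad \eta_v:=\Sigma_v-\mu_v\qquad(0\leq v\leq m).
\]
Consider a minimal position whose prefix contains exactly $v$ chain elements. For $h\leq v$, let $S$ be the set of elements of $E$ that follow $c_h$ in this prefix (all elements of $E$ in the prefix, if $h=0$). Minimality gives
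\begin{equation}\label{eq:prefix}
\Sigma_v-\Sigma_h+\alpha(S)\leq0.
\end{equation}
Every $v$ is an end of an arc, so $\eta_v\leq W_-$ for all $v$. Because $\Sigma_m=t-\alpha(E)=W_--\delta$, we get $\mu_m\geq-\delta$. Hence
\begin{equation}\label{eq:window}
-\delta\leq\mu_v\leq0,\qquad -\delta\leq\Sigma_v\leq\eta_v\leq W_-\qquad(0\leq v\leq m).
\end{equation}
In particular $\delta\geq0$, so $W_+\geq t$ and at least two entries of $\alpha_E$ are positive.

\emph{Case 1: $\alpha_E\geq0$.} By \eqref{eq:window}, $\alpha(A)\leq\delta$ for every label $A$. Each $e\in E$ lies in some label, since otherwise $\ev_e$ would be a multiple of $\alpha_E$ by Lemma~\ref{lem:graph}(a). So $\delta\geq\alpha(E)/3$, and $t\leq2\alpha(E)/3$. Lemma~\ref{lem:graph}(b) with $S=E$ and Lemma~\ref{lem:planar}(a) for the labels $(x_1-x_3,x_2-x_3)$ give $\alpha(E)\leq(s+1)^2/3$. This contradicts \eqref{eq:numeric}.

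In the remaining cases we may write $\alpha_E=(a,b,-c)$ with $a\geq b>0$ and $c>0$. From $t=a+b-\delta>\max\{a,c\}$ we get $\delta<b$ and $\delta<a+b-c$. The arcs have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If $3\in A$, then $\eta_i=0$ and $-\alpha(A)\leq\eta_j\leq\delta-\alpha(A)$.
\item If $3\notin A$, then $\eta_j=\max\{\eta_i-\alpha(A),0\}$ and $\eta_i\geq\Sigma_i\geq\alpha(A)-\delta$.
\item No label contains both $1$ and $2$.
\end{enumerate}
For (i), apply \eqref{eq:prefix} at the start of the block, where $3\notin S$. This gives $\eta_i=0$, and then $\eta_j=\mu_i-\mu_j-\alpha(A)$. For (ii), applying \eqref{eq:prefix} at the end of the block gives $\Sigma_h\geq\Sigma_j$ for $i<h\leq j$, so $\mu_j=\min\{\mu_i,\Sigma_j\}$; the inequalities in (ii) follow from \eqref{eq:window}. For (iii), we have $\Sigma_i\leq c(1-x_3)$ by (i) and \eqref{eq:window}, so such a label would give $\Sigma_j\leq c-a-b<-\delta$.

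\emph{Case 2: $\delta=0$.} The set $X:=\{\Sigma_0,\ldots,\Sigma_m\}$ contains $0$ and $c$, and it lies in $I:=\{0,\ldots,a+b-1\}$. Arcs with $3\in A$ have $\Sigma_i=0$. Suppose that $a',b'\in\Z$ and $y:X\to\Z$ satisfy
\begin{equation}\label{eq:rotation}
y(z)-y(z-a)=a',\qquad y(z)-y(z-b)=b'
\end{equation}
whenever both arguments lie in $X$. By (iii), Lemma~\ref{lem:graph}(a) applies with $Y_v:=y(\Sigma_v)$, and it shows that $(a',b',y(0)-y(c))$ is an integer multiple of $\alpha_E$. The choice $y(z):=\lfloor z/\gcd(a,b)\rfloor$ therefore gives $\gcd(a,b)=1$.

The edges $\{z,z-a\}$ and $\{z,z-b\}$ on $I$ then form a single cycle, the orbit of subtraction of $b$ modulo $a+b$. If $X\neq I$, they induce a forest on $X$, so \eqref{eq:rotation} is solvable with $(a',b')=(1,0)$, which is impossible. Hence $t=a+b=|X|\leq s$, contrary to \eqref{eq:numeric}.

\emph{Case 3: $\delta\geq1$ and $a<c$.} Let $\chi_v:=1$ if $\eta_v>0$, and $\chi_v:=0$ otherwise. If $3\in A$, then $\chi_i=0$ and $\chi_j=1$ by (i) and (iii). So the labels $(x_2-x_1,\ 2x_3+\chi_i-\chi_j)$ lie in $[-1,1]^2$. Lemma~\ref{lem:graph}(b) with $S=\{1,2\}$ and Lemma~\ref{lem:planar}(b) give $2(a+b)\leq(s+1)^2/2$. Thus $t\leq\lfloor(s+1)^2/4\rfloor-1$, contrary to \eqref{eq:numeric}.

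\emph{Case 4: $\delta\geq1$ and $a\geq c$.} Put $g:=\lceil c/b\rceil$ and $\lambda_v:=\lceil\eta_v/b\rceil\in\{0,\ldots,g\}$. On each arc, let
\[
u:=gx_3-(g-1)x_1+\lambda_i-\lambda_j .
\]
Properties (i)--(iii), with $\delta<b$ and $\eta_v\leq c\leq a$, leave these possibilities:
\[
\begin{array}{ccccccc}
\toprule
A&\varnothing&\{2\}&\{3\}&\{2,3\}&\{1,3\}&\{1\}\\
\midrule
\lambda_i&\lambda&\lambda&0&0&0&g-1\text{ or }g\\
\lambda_j&\lambda&\lambda-1&g&g-1\text{ or }g&0\text{ or }1&0\\
u&0&1&0&1\text{ or }0&1\text{ or }0&0\text{ or }1\\
\bottomrule
\end{array}
\]
So Lemma~\ref{lem:planar}(c) applies to the labels $(u,x_1)$. For these labels, $D\geq gb$ by Lemma~\ref{lem:graph}(b) with $S=\{2\}$.

The exceptional case cannot occur. By the table, $x_2=1$ on arcs with new label $(1,0)$, and $x_2=0$ on arcs with new label $(0,1)$. The exceptional cycle would therefore have original label sum $(-k,\,k,\,(2-g)k/g)$. Orthogonality to $\alpha_E$ gives $a=b+c-2c/g$. Now $a\geq b$ forces $g\geq2$, and $a\geq c$ forces $2c\leq gb\leq2(g-1)b<2c$, a contradiction. Hence $gb\leq F(s)<t$, that is,
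\begin{equation}\label{eq:gap}
a-\delta>(g-1)b.
\end{equation}

Put $\lambda'_v:=g+\lfloor(\Sigma_v+\delta-c)/b\rfloor$ and $Y_v:=\min\{\lambda_v,\lambda'_v\}$. By \eqref{eq:window}, $\lambda'_v\geq0$, so $Y_v=0$ whenever $\lambda_v=0$. We claim that $Y_i-Y_j=gx_1+x_2-gx_3$ on every arc.
\begin{itemize}[nosep]
\item For $A=\varnothing$ and $A=\{2\}$, both $\lambda$ and $\lambda'$ decrease by $x_2$.
\item For $A=\{3\}$ and $A=\{2,3\}$, we have $0\leq\Sigma_i+\delta<b$, so $Y_j=\lambda'_j=g-x_2$, while $Y_i=0$.
\item For $A=\{1,3\}$, we have $\Sigma_j+\delta-c\leq\delta-a$, so $\lambda'_j=0$ by \eqref{eq:gap}, and $Y_i=Y_j=0$.
\item For $A=\{1\}$, we have $\eta_i\geq\Sigma_i\geq a-\delta$. So $\lambda_i=g$ by \eqref{eq:gap}, and $\lambda'_i\geq g$. Thus $Y_i=g$, while $Y_j=0$.
\end{itemize}
By Lemma~\ref{lem:graph}(a), $(g,1,-g)$ is an integer multiple of $\alpha_E$. Hence $b=1$, contradicting $1\leq\delta<b$.
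\end{proof}

\begin{theorem}\label{thm:three}
For every $d\geq5$,
\[
H_3(d)=\begin{cases}(d-2)^2/3-1,&\text{if }d\equiv2\pmod3\text{ and }d\geq8,\\ \lfloor(d-2)^2/3\rfloor,&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
The inequality $H_3(d)\geq F(s)$ is \cite[Corollary~4.23]{QL}. Conversely, let $\alpha$ be a primitive facet normal with $\lVert\alpha\rVert_\infty\geq2$, so that $\alpha_E\neq0$ by Lemma~\ref{lem:QL}(b). Corollary~\ref{cor:E} bounds its entries on $E$ by $F(s)$, and Lemmas~\ref{lem:rotate} and~\ref{lem:total} do the same on $C$.
\end{proof}

\section{An upper bound in terms of spanning trees}\label{sec:upper}

We bound the determinant of Lemma~\ref{lem:graph}(b) using two quantities: the number of spanning trees, and the length of the projection of a sign vector onto the cycle space. The constant $\kappa$ arises from estimating them together.

\subsection{Weighted spanning trees}
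For $t>0$, define $\rho=\rho(t)\in(0,1)$ by $t=(1-\rho^2)/\rho$, and put
\[
\varphi(t):=-\log\rho-\frac{1-\rho}{1+\rho}.
\]
Then $\varphi(0+)=0$, and $\varphi'(t)=\rho/(1+\rho)^2$ decreases from $1/4$ to $0$. At $t=8/3$ we have $\rho=1/3$, $\varphi'=3/16$, and $\varphi=\log3-1/2$. Therefore
\begin{equation}\label{eq:phi}
\varphi(t)-3t/16\leq\min\{t/16,\ \log3-1\}.
\end{equation}

The next lemma is a weighted form of McKay's bound for regular graphs \cite{McKay}. Its proof follows the method of Csikv\'ari and Szegedy; the Schur complement step is that of \cite[Theorem~7.2]{CS}.

\begin{lemma}\label{lem:trees}
Let $\Gamma$ be connected with cycle rank $r\geq1$, give each arc $f$ a length $t_f>0$, and let $T:=\diag(t)$. Then $\log\det ZTZ^\T\leq r+\sum_f\varphi(t_f)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have $v$ vertices. Let $\Lambda$ be its Laplacian for the conductances $1/t_f$, ignoring loops, with $1$ added to one diagonal entry. Then $\Lambda$ is positive definite. The Cauchy--Binet formula and the matrix-tree theorem give $\det ZTZ^\T=\det\Lambda\cdot\prod_ft_f$. Write $-W$ for the off-diagonal part of $\Lambda$, and for $0\leq\theta\leq1$ put
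\[
G(\theta):=\max\{\log\det(D-\theta W)-\tr D:\ D\text{ diagonal},\ D-\theta W\text{ positive definite}\}.
\]
The objective has negative definite Hessian in $D$, and it tends to $-\infty$ at the boundary and at infinity. So the maximizer is unique and smooth in $\theta$. At the maximizer, $R:=(D-\theta W)^{-1}$ has unit diagonal. We have $G(0)=-v$ and $G'(\theta)=-\tr RW$.

Let $f$ join $i\neq j$, and let $\theta>0$. The inverse of the principal submatrix of $R$ on $\{i,j\}$ is a Schur complement of $D-\theta W$. Its off-diagonal entry is at most $-\theta W_{ij}$, because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Thus $R_{ij}/(1-R_{ij}^2)\geq\theta/t_f$, that is, $R_{ij}\geq\rho(t_f/\theta)$. Integration by parts gives
\[
\int_0^1\frac{2\rho(t/\theta)}{t}\,d\theta=\frac{2\rho(t)}t+\log\bigl(1-\rho(t)^2\bigr).
\]
Consequently, with $\rho_f:=\rho(t_f)$,
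\[
\log\det\Lambda\leq\tr\Lambda+G(1)\leq1-v+\sum_{f\text{ not a loop}}\Bigl(\frac{2(1-\rho_f)}{t_f}-\log(1-\rho_f^2)\Bigr).
\]
Each summand equals $1+\varphi(t_f)-\log t_f$ and is positive, so we may include the loops in the sum. Adding $\sum_f\log t_f$ proves the lemma.
\end{proof}

\subsection{Sign vectors and the cycle space}

\begin{lemma}\label{lem:cubic}
Let $\Gamma$ be connected with $n$ arcs and cycle rank $r\geq2$, and let $\Omega$ be the orthogonal projection onto the row space of $Z$. For every $x\in\{-1,1\}^n$,
\[
\tau(\Gamma)\,\lVert\Omega x\rVert_2^{2r}\leq\frac{\mathrm e^2}{9}\Bigl(\frac{27n^2}{16r}\Bigr)^r.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to cubic graphs.} For arc lengths $t$ and $T=\diag(t)$, put
\[
Q:=(ZTx)^\T(ZTZ^\T)^{-1}(ZTx),\qquad \Psi:=Q^r\det ZTZ^\T.
\]
For unit lengths, $\Psi$ is the left side of the claim. Delete pendant arcs repeatedly. Replace each maximal path through vertices of degree two by one arc, whose length is that of the path and whose $x$-value is the signed average of $x$ along it. Finally, split vertices of degree greater than three, using new arcs of length zero and $x$-value zero. These operations preserve the lattice of cycles and the value of $\Psi$. The result is a connected cubic graph with $2r-2$ vertices, total length at most $n$, and $|x_f|\leq1$.

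It suffices to prove the bound for such a graph, with $\sum_ft_f$ in place of $n$. By continuity we may assume that $t>0$. By convexity of $Q$ in $x$ we may assume that $x_f=\pm1$. As $\Psi$ is homogeneous of degree $2r$ in $t$, we may also assume that $\sum_ft_f=16r/3$. The claim is then $\Psi\leq(\mathrm e^2/9)(48r)^r$.

\emph{The loss at a vertex.} For the inner product with weights $t_f$, the number $Q$ is the squared length of the projection of $x$ onto the cycle space. Let $y$ be $x$ minus this projection, so that $\sum_ft_fy_f^2=16r/3-Q$. At each vertex $i$, the net outflow of $y$ equals that of $x$, which is odd. Hence $\sum_{f\ni i}y_f^2\geq1/3$, where a loop is counted twice. With $t_i^*$ the least length at $i$, this gives
\[
16r/3-Q=\tfrac12\sum_i\sum_{f\ni i}t_fy_f^2\geq\tfrac16\sum_it_i^*.
\]
At each vertex, apply the first bound of \eqref{eq:phi} to a shortest arc and the second bound to the other two. We get
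\[
\sum_f\varphi(t_f)-r\leq\sum_i\Bigl(\log3-1+\frac{t_i^*}{32}\Bigr)\leq(2r-2)(\log3-1)+r-\frac{3Q}{16}.
\]
We may assume that $Q>0$, and then $r\log Q\leq r\log(16r/3)+3Q/16-r$ by concavity. Together with Lemma~\ref{lem:trees}, these inequalities give $\log\Psi\leq2+(2r-2)\log3+r\log(16r/3)$, as claimed.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $3\leq\ell<d$,
\[
H_\ell(d)\leq\frac{\mathrm e\,(\ell+1)}{6}\Bigl(\frac{\ell+1}{\ell-1}\Bigr)^{(\ell-1)/2}\Bigl(\frac{\kappa\,(d-1)}{\sqrt{\ell-1}}\Bigr)^{\ell-1}
\leq\tfrac54(\ell+1)\Bigl(\frac{\kappa\,(d-1)}{\sqrt{\ell-1}}\Bigr)^{\ell-1}.
\]
\end{theorem}

\begin{proof}
The bound exceeds one, so let $\alpha$ be a primitive facet normal with $\lVert\alpha\rVert_\infty\geq2$. By Lemma~\ref{lem:QL}(b), it suffices to bound $|\alpha(S)|$ for $S\subset E$. The block digraph has $n=d-1$ arcs and cycle rank $r=\ell-1$.

Let $X:=(\ev\mid J-2\Pi)$, an $n\times(\ell+1)$ sign matrix. Append to $ZX$ the two rows $(1,\ev^\T)$ and $(1,\ev^\T-2\ev_S^\T)$. Subtracting the first column from the others shows that the resulting determinant is $\pm2^\ell$ times the one in Lemma~\ref{lem:graph}(b). Both new rows have length $\sqrt{\ell+1}$, so
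\[
2^\ell|\alpha(S)|\leq(\ell+1)\det(ZXX^\T Z^\T)^{1/2}.
\]
Put $U:=(ZZ^\T)^{-1/2}Z$, so that $U^\T U=\Omega$. The arithmetic--geometric mean inequality for the eigenvalues of $UXX^\T U^\T$, followed by Lemma~\ref{lem:cubic} for the columns of $X$, gives
\[
\det(ZXX^\T Z^\T)\leq\tau(\Gamma)\Bigl(\frac{\lVert\Omega X\rVert_F^2}{r}\Bigr)^r\leq\Bigl(\frac{\ell+1}r\Bigr)^r\,\frac{\mathrm e^2}9\Bigl(\frac{27n^2}{16r}\Bigr)^r.
\]
This is the first inequality. The second follows from $(1+2/r)^{r/2}\leq\mathrm e$ and $\mathrm e^2/6<5/4$.
\end{proof}

\section{Lower bounds, and the growth for large \texorpdfstring{$\ell(P)$}{l(P)}}\label{sec:lower}

In Section~\ref{subsec:realize} we show that a single labeled digraph with a large determinant yields large primitive facet normals for all large $\ell$ and $d/\ell$. Sections~\ref{subsec:blocks} and~\ref{subsec:four} provide the ingredients for a nearly optimal digraph, and Section~\ref{subsec:growth} assembles them.

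\subsection{From labeled digraphs to facet normals}\label{subsec:realize}
The first lemma extends the idea of \cite[Lemma~4.18]{QL} to isolated entries of both signs.

\begin{lemma}\label{lem:realize}
Let $\Gamma$ be a connected digraph with $v\geq2$ vertices and labels in $\{0,1\}^{\ell-1}$. Suppose that $\ker Z\Pi$ is spanned by a primitive integer vector $\beta$, and that all entries of $\Pi\beta$ are positive. Then $H_\ell(d)\geq(d-\ell+1-v)\max_e\beta_e$ for every $d\geq\ell+v$.
\end{lemma}

\begin{proof}
Write $E=E'\sqcup\{u\}$, index $\beta$ by $E'$, and put $m:=d-\ell$. Because $Z\Pi\beta=0$, there is an integer potential on the vertices that increases by $\beta(A)>0$ along each arc with label $A$. At a vertex of largest potential, attach an outgoing directed path whose arcs have label $\{e\}$, where $\beta_e$ is largest. Choose its length so that the potential takes exactly $m+1$ values $\theta_0<\cdots<\theta_m$. This length is at least $m+1-v$. Define
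\[
\alpha_{E'}:=\beta,\qquad\alpha_{c_i}:=\theta_{i-1}-\theta_i,\qquad\alpha_u:=\theta_m-\theta_0.
\]
Then $\alpha$ is primitive, and $\alpha_u\geq(m+1-v)\beta_e$.

Split $E'$ into $E_-:=\{e':\beta_{e'}<0\}$ and $E_+:=E'\setminus E_-$. An arc with label $A$ from potential $\theta_i$ to potential $\theta_j$ has $i<j$. Consider the linear extension
\[
E_-\setminus A,\ \ c_1,\ldots,c_i,\ \ \underbrace{A\cap E_+,\ \ c_{i+1},\ldots,c_j,\ \ A\cap E_-}_{\alpha\text{-sum zero}},\ \ u,\ \ E_+\setminus A,\ \ c_{j+1},\ldots,c_m.
\]
Its prefix sums decrease until the marked run starts. Within the run they rise and then fall back. Afterwards they rise by at least $\alpha_u$ and then fall by at most $\alpha_u$. So the run is a union of maximizing blocks. The order $E_-,u,c_1,\ldots,c_m,E_+$ shows the same for $C\cup\{u\}$.

Let $y$ be orthogonal to all these sets. Then $Z\Pi y_{E'}=0$, so after subtracting a multiple of $\alpha$ we have $y_{E'}=0$. Connectivity now forces all chain prefix sums of $y$ to be equal, so $y_C=0$. Finally $y_u=0$. By Lemma~\ref{lem:QL}(a), $\alpha$ is a facet normal.
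\end{proof}

A large minor of $Z\Pi$ is useful only if it survives division by the greatest common divisor of the maximal minors. We arrange this by a perturbation that uses few arcs. Hadamard matrices of Sylvester type also underlie the large coefficients in \cite{AlonVu}.

\begin{lemma}\label{lem:amplify}
Let $\Gamma_0$ be a connected digraph in which every vertex is a source or a sink, with $n_0$ arcs, cycle rank $r_0\geq1$, and labels in $\{0,1\}^{r_0}$. Suppose that $B_0:=Z_0\Pi_0$ is nonsingular. Then
\[
\liminf_{\ell\to\infty,\ d/\ell\to\infty}\ \frac{\sqrt\ell}{d}\,H_\ell(d)^{1/(\ell-1)}\geq\frac{\sqrt{r_0}}{n_0}\,|\det B_0|^{1/r_0}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Put $r:=\ell-2$, and write $r=Nr_0+r_1$ with $0\leq r_1<r_0$.

\emph{Step 1: a nearly Hadamard matrix of order $N$.} Let $\mathsf H_{12}$ be a Hadamard matrix of order $12$, and let
\begin{equation}\label{eq:H2}
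\mathsf H_2:=\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&1\\0&-2\end{pmatrix}.
\end{equation}
Because $\log_212$ is irrational, there is an $a_0=a_0(\varepsilon)$ such that, for all large $N$, the interval $[(1-\varepsilon)N,N]$ contains a number $N_0=12^a2^b$ with $0\leq a\leq a_0$ and $b\geq0$. Write $N-N_0$ as a sum of distinct powers $N_i=2^{b_i}$, $i\geq1$, and put
\[
Q:=\bigl(\mathsf H_{12}^{\otimes a}\otimes\mathsf H_2^{\otimes b}\bigr)\oplus\bigoplus_{i\geq1}\mathsf H_2^{\otimes b_i},\qquad B:=(Q\otimes B_0)\oplus I_{r_1}.
\]
We have $N_0\log(N/N_0)\leq\varepsilon N$ and $\sum_{i\geq1}N_i\log(N/N_i)\leq\sum_{i\geq1}\sqrt{NN_i}\leq4\sqrt\varepsilon N$. Hence
\begin{equation}\label{eq:detQ}
|\det Q|=\prod_{i\geq0}N_i^{N_i/2}\geq N^{N/2}\mathrm e^{-3\sqrt\varepsilon N}.
\end{equation}

\emph{Step 2: a bounded factorization.} Call a nonsingular integer matrix \emph{$\omega$-bounded} if it equals $LT$, where $L$ is unimodular with entries of absolute value at most $\omega$, $T$ is integral and upper triangular, and every column of $T^{-1}$ has $1$-norm at most $\omega$. By the Hermite normal form, every nonsingular integer matrix is $\omega$-bounded for some $\omega$. These bounds multiply under Kronecker products, and their maximum serves for direct sums. By \eqref{eq:H2}, $\mathsf H_2$ is $1$-bounded. Therefore $B=LT$ is $\omega$-bounded for an integer $\omega$ that depends only on $B_0$ and $\varepsilon$.

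\emph{Step 3: the digraph.} Cycles of $\Gamma_0$ alternate in direction, so $Z_0\ev=0$. Glue $N$ copies of $\Gamma_0$ and $r_1$ pairs of parallel arcs at one vertex. On the $i$-th copy, let the $j$-th group of $r_0$ label coordinates be $\Pi_0$, $J-\Pi_0$, or $0$, according as $Q_{ij}$ is $1$, $-1$, or $0$, and let the last $r_1$ coordinates be zero. Label the $i$-th pair of parallel arcs by $\ev_{Nr_0+i}$ and $\mathbf0$. For the natural cycle basis, this digraph has $Z\Pi=B$ and $Z\ev=0$.

Let $K$ be the largest multiple of $6|\det B_0|$ with
\[
K(Nn_0+2r_0+1)\leq d-(4\omega+1)\ell.
\]
Then $K=(1+o(1))\,dr_0/(\ell n_0)\to\infty$, so we may assume that $K>2\omega$. Replace each arc by a directed path of $K$ arcs with the same label, and append a last coordinate $1$ to every label. The matrix of cycle sums becomes $(KB\mid\mathbf0)$.

Every integer vector in $[-\omega,\omega]^{r+1}$ is a signed sum of at most $4\omega$ zero-one vectors with last coordinate $1$: use at most $2\omega$ of them for the first $r$ coordinates, and then correct the last coordinate with $\ev_{r+1}$. So we can lengthen the path replacing the $i$-th non-tree arc by at most $4\omega$ arcs with such labels, suitably directed, so as to add $(0,L_{i1},\ldots,L_{ir})$ to the $i$-th cycle sum. Do this for all $i\in[r]$. The resulting digraph $\Gamma$ has labels in $\{0,1\}^{\ell-1}$, it has $v\leq K(Nn_0+2r_0)+4\omega r\leq d-\ell-K$ vertices, and
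\[
Z\Pi=(KB\mid\mathbf0)+(\mathbf0\mid L)=L\bigl((KT\mid\mathbf0)+(\mathbf0\mid I_r)\bigr).
\]

\emph{Step 4: the kernel.} Deleting the last column of the second factor leaves an upper triangular matrix with the diagonal of $KT$. Deleting its first column leaves a matrix congruent to $I_r$ modulo $K$. Every prime divisor of $\det B$ divides $K$, so these two minors are coprime. Hence $\ker Z\Pi$ is spanned by a primitive vector $\beta$ with $\beta_{r+1}=K^r|\det B|$.

The vector $\beta':=(\beta_1,\ldots,\beta_r)^\T$ satisfies $KT\beta'=-(\beta_2,\ldots,\beta_{r+1})^\T$. Thus $\lVert\beta'\rVert_1\leq(\omega/K)(\lVert\beta'\rVert_1+\beta_{r+1})$, and so $\lVert\beta'\rVert_1<\beta_{r+1}$. All labels end in $1$, so $\Pi\beta>0$. Lemma~\ref{lem:realize} gives
\[
H_\ell(d)\geq K^{\ell-1}|\det Q|^{r_0}|\det B_0|^N.
\]
Because $Nr_0=\ell-O(1)$, \eqref{eq:detQ} yields
\[
H_\ell(d)^{1/(\ell-1)}\geq(1-o(1))\,\frac{dr_0}{\ell n_0}\,\mathrm e^{-3\sqrt\varepsilon}\sqrt{\ell/r_0}\;|\det B_0|^{1/r_0}.
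\]
Let $\varepsilon\to0$.
\end{proof}

\subsection{Large determinants with prescribed blocks}\label{subsec:blocks}
We shall need nearly orthogonal rows built from a prescribed finite set of vectors. Independent random rows would lose an exponential factor in the determinant, so we use an auxiliary fact about the Walsh transform.

For a function $f$ from $U=\F_2^h$ to a Euclidean space, let $\widehat f(w):=|U|^{-1/2}\sum_u(-1)^{u\cdot w}f(u)$, and let $\lVert f\rVert$ be the root mean square of the lengths of its values. The transform is an isometric involution. A distribution is \emph{symmetric} if it is invariant under negation. The last step of the next proof, in which a sparse array is transformed in either of its two variables, is modeled on the Maiorana--McFarland construction (see \cite{McFarland}).

\begin{lemma}\label{lem:walsh}
Let $\mu$ and $\nu$ be symmetric, finitely supported probability distributions on a Euclidean space, with the same covariance. For every $\varepsilon>0$ there are functions $f$ and $g$ on some $\F_2^h$, with values in the supports of $\mu$ and $\nu$ respectively, such that $\lVert\widehat f-g\rVert\leq\varepsilon$.
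\end{lemma}

\begin{proof}
Fix $\eta>0$, and let both supports lie in the ball of radius $b$ about the origin.

\emph{Step 1: two transforms with nearly the same values.} Let $q$ be a power of two, and identify the additive group of $\F_q$ with $\F_2^{\log_2q}$. Choose the values of a function $f_0$ on $\F_q$ independently from $\mu$. By symmetry, for $j\neq j'$ the pair $(\widehat f_0(j),\widehat f_0(j'))$ is distributed as $(S+S',S-S')/\sqrt q$, where $S$ and $S'$ are independent sums of $q/2$ samples from $\mu$. As $q\to\infty$, this pair converges in distribution to two independent Gaussian vectors with the covariance of $\mu$.

By Chebyshev's inequality, the empirical distribution of the values of $\widehat f_0$ converges weakly, in probability, to this Gaussian distribution. Its second moment $\lVert f_0\rVert^2$ converges as well, so the convergence holds in the quadratic Wasserstein distance. The same is true of a function $g_0$ sampled from $\nu$. An optimal coupling of two empirical distributions on $q$ points is given by a permutation. Hence we can fix $q$, $f_0$, $g_0$, and a permutation $\pi$ of $\F_q$ with
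\begin{equation}\label{eq:match}
\lVert\widehat f_0-\widehat g_0\circ\pi\rVert\leq\eta.
\end{equation}

\emph{Step 2: a graph with affine neighborhoods.} Form a bipartite graph whose two sides are copies of $\{0,\ldots,R-1\}^{\F_q}$. Join a left vertex $x$ to the right vertex $x+\ev_j$, when it exists, by an edge of color $j\in\F_q$. Fix $R$ so large that all but a fraction $\eta$ of each side has degree $q$. Map the left and right vertices to polynomials in $\F_q[z]$ by
\[
\phi(x):=\prod_{i\in\F_q}(z+\pi(i))^{R-x_i},\qquad\psi(y):=\prod_{i\in\F_q}(z+i)^{y_i}.
\]
Both maps are injective, with images in a finite-dimensional $\F_2$-space $W$. Moreover,
\begin{equation}\label{eq:affine}
\psi(x+\ev_j)=\psi(x)\,(z+j),\qquad\phi(y-\ev_j)=\phi(y)\,(z+\pi(j)).
\end{equation}
These are $\F_2$-affine functions of $j$ and of $\pi(j)$, respectively.

\emph{Step 3: packing.} If $U$ is an $\F_2$-space of sufficiently large dimension, then every subset $X$ of density at least $\eta$ contains an affine subspace of dimension $\dim W$. This is Szemer\'edi's cube lemma: by averaging, $X\cap(X+u)$ has density at least $\eta^2/2$ for some $u\neq0$, and one passes to $U/\langle u\rangle$ and repeats.

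Consequently, a maximal family of disjoint copies of the image of $\phi$, under injective affine maps $W\to U$, covers all but a fraction $\eta$ of $U$. The same holds for $\psi$. The two images have equal size, so we may keep equally many copies of each and pair them up. On each pair, place a copy of the graph of Step~2. This gives an edge-colored bipartite graph whose sides are both $U$, and in which all but a fraction $2\eta$ of each side has degree $q$.

\emph{Step 4: the functions.} If $(x,y)\in U\times U$ is an edge of color $j$, put
\[
a(x,y):=\sqrt{|U|/q}\;\widehat f_0(j),\qquad a'(x,y):=\sqrt{|U|/q}\;\widehat g_0(\pi(j)).
\]
Let $a$ and $a'$ vanish elsewhere. By \eqref{eq:match}, $\lVert a-a'\rVert\leq\eta$. Let $\mathcal F_1$ and $\mathcal F_2$ be the transforms in the first and second variable. If $x$ has degree $q$, then by \eqref{eq:affine} its neighbor along color $j$ is $y_0+\Lambda j$ for some $y_0\in U$ and some $\F_2$-linear map $\Lambda$. So
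\[
\mathcal F_2a(x,w)=q^{-1/2}\sum_j(-1)^{w\cdot(y_0+\Lambda j)}\widehat f_0(j)=\pm f_0(\Lambda^\T w)
\]
lies in the support of $\mu$. For every other $x$, we have $\lVert\mathcal F_2a(x,\cdot)\rVert=\lVert a(x,\cdot)\rVert\leq b$. Hence $\mathcal F_2a$ is within $2b\sqrt{2\eta}$ of a function $f$ with values in the support of $\mu$. In the same way, $\mathcal F_1a'$ is within $2b\sqrt{2\eta}$ of a function $g$ with values in the support of $\nu$. The full transform of $\mathcal F_2a$ is $\mathcal F_1a$, so $\lVert\widehat f-g\rVert\leq\eta+4b\sqrt{2\eta}$. Take $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $\xi$ be a symmetric, finitely supported random vector in $\R^k$ with nonsingular covariance $\Xi$, and let $\varepsilon>0$. For some $N$, there is a square matrix $Y$ of order $n=Nk$, each row of which is a concatenation of $N$ vectors from the support of $\xi$, with
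\[
|\det Y|^{1/n}\geq(1-\varepsilon)\sqrt n\,(\det\Xi)^{1/(2k)}.
\]
\end{lemma}

\begin{proof}
After a linear change of coordinates, $\Xi=I_k$. Let $\mu$ be the distribution of a $k\times k$ matrix whose rows are independent copies of $\xi$. Let $\nu$ be that of $\sqrt k$ times a uniformly random signed permutation matrix. Both are symmetric and have identity covariance on $\R^{k\times k}$. For a small $\eta>0$, Lemma~\ref{lem:walsh} gives $f$ and $g$, on a space with $N$ points, such that $\lVert\widehat f-g\rVert\leq\eta$.

The block matrix $Y_0:=(f(u+u'))_{u,u'}$ has rows of the required form, and it is orthogonally similar to $\bigoplus_w\sqrt N\,\widehat f(w)$. So $Y_0/\sqrt n$ is within Frobenius distance $\eta\sqrt n$ of an orthogonal matrix. It follows that at most $i:=\lfloor\eta n\rfloor$ of its singular values are below $1-\sqrt\eta$. By the Cauchy--Binet formula, some $n-i$ rows of $Y_0$ have Gram determinant at least $(1-\sqrt\eta)^{2n}n^{n-i}/\binom ni$.

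A concatenation of $N$ independent copies of $\xi$ has expected squared distance $j$ from any subspace of codimension $j$. Hence we can add $i$ rows of the required form, one at a time, and multiply the Gram determinant by at least $i!$. The resulting matrix satisfies
\[
|\det Y|\geq(1-\sqrt\eta)^n\,n^{n/2}\,\frac{i!}{n^i}\geq\bigl((1-\sqrt\eta)(\eta/\mathrm e)^\eta\sqrt n\bigr)^n.
\]
Take $\eta$ small.
\end{proof}

\subsection{Four-regular graphs of large girth}\label{subsec:four}
We use two known results. First, there are connected bipartite $4$-regular graphs of arbitrarily large girth whose nonzero Laplacian eigenvalues are all at least $4-2\sqrt3>1/2$ (the Ramanujan graphs of \cite{Morgenstern} for $q=3$). Second, along any sequence of connected $4$-regular graphs $G$ with $v$ vertices and girth tending to infinity, $\tau(G)^{1/v}\to27/8$ (see \cite{McKay,Lyons}). The random pairings in the next proof are a classical source of Eulerian orientations (see \cite{Schrijver}).

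\begin{lemma}\label{lem:signs}
For every $\varepsilon>0$ there are a connected bipartite $4$-regular graph $G$, directed from one side to the other, and a symmetric random sign vector $x$ on its arcs, such that the covariance $\Xi$ of $Zx$ satisfies $(\det\Xi)^{1/k}\geq27/4-\varepsilon$. Here $k$ is the cycle rank of $G$.
\end{lemma}

\begin{proof}
Let $G$ run through the Ramanujan graphs above. If $G$ has $v$ vertices, it has $2v$ arcs and $k=v+1$. Let $\Omega$ be the orthogonal projection onto its cycle space, and fix $\theta\in(0,1)$.

Independently at each vertex, split the four arcs into two pairs uniformly at random. Keep each pair independently with probability $\theta$. The kept pairs link the arcs into open and closed trails, and the closed ones have even length. Let $x$ alternate in sign along each trail, with an independent fair choice for each trail. Put $R:=\mathbb E\,xx^\T$.

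The net outflow of $x$ is zero at a vertex where both pairs are kept, and it is at most $4$ in absolute value elsewhere. By the eigenvalue bound, $\mathbb E\lVert x-\Omega x\rVert_2^2\leq2\cdot16\cdot2(1-\theta)v$. Therefore
\[
\tr R\Omega\geq2v-64(1-\theta)v.
\]

Next, $|R_{ff'}|$ is at most the probability that $f$ and $f'$ lie on a common trail. Follow the trail from $f$ in both directions, stopping if it closes, and let $h_0$ be the largest integer such that $2h_0+2$ is less than the girth. For $1\leq h\leq h_0$, there are $2\cdot3^h$ arcs that can be reached in exactly $h$ steps, each with probability $(\theta/3)^h$, and all these arcs are distinct. The expected number of arcs reached in more than $h_0$ steps is at most $2\sum_{h>h_0}\theta^h=o(1)$. So each row of $R$ has Euclidean length at most $(1+2\sum_{h\geq1}3^{-h})^{1/2}+o(1)=\sqrt2+o(1)$. Hence
\[
\lVert R-2\Omega\rVert_F^2=\lVert R\rVert_F^2-4\tr R\Omega+4k\leq\bigl(256(1-\theta)+o(1)\bigr)v.
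\]
Letting $\theta$ tend to $1$ slowly enough along the sequence makes this $o(v)$. Then all but $o(k)$ eigenvalues of the compression of $R$ to the cycle space are at least $2-o(1)$.

Finally, with a small fixed probability $\eta$, replace $x$ by independent fair signs. All $k$ eigenvalues of the compression are now at least $\eta$, and all but $o(k)$ are at least $2-\eta-o(1)$. As $\det\Xi$ is $\tau(G)$ times their product, $(\det\Xi)^{1/k}\geq(27/8)(2-\eta)-o(1)$.
\end{proof}

\subsection{The growth rate}\label{subsec:growth}

\begin{theorem}[Growth of the largest coefficient]\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is an $\ell_0$ such that, for all $\ell\geq\ell_0$ and all $d\geq\ell_0\,\ell$,
\[
\Bigl(\Bigl(\frac{3\sqrt3}8-\varepsilon\Bigr)\frac d{\sqrt\ell}\Bigr)^{\ell-1}\leq H_\ell(d)\leq\Bigl(\Bigl(\frac{3\sqrt3}8+\varepsilon\Bigr)\frac d{\sqrt\ell}\Bigr)^{\ell-1}.
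\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, fix a small $\eta>0$. Take $G$ and $x$ from Lemma~\ref{lem:signs}, and apply Lemma~\ref{lem:blocks} to $\xi:=Zx$, both with error $\eta$. This gives $N$ and a matrix $Y$ of order $r_0:=Nk$ whose $j$-th row is the concatenation of $Zx^{j,1},\ldots,Zx^{j,N}$, for certain sign vectors $x^{j,i}$.

Let $\Gamma_0$ consist of $N$ copies of $G$ glued at a source. It has cycle rank $r_0$ and $n_0=2N(k-1)\leq2r_0$ arcs. On the $i$-th copy, let the $j$-th column of the label matrix be $(\ev+x^{j,i})/2$. Because $Z\ev=0$, we have $B_0=Y^\T/2$, and so
\[
\frac{\sqrt{r_0}}{n_0}\,|\det B_0|^{1/r_0}\geq\frac{1-\eta}4\sqrt{27/4-\eta}.
\]
The right side tends to $3\sqrt3/8$ as $\eta\to0$. Lemma~\ref{lem:amplify} completes the proof.
\end{proof}

\begin{corollary}\label{cor:range}
There are absolute constants $\kappa_1,\kappa_2>0$ such that
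\[
(\kappa_1d/\sqrt\ell)^{\ell-1}\leq H_\ell(d)\leq(\kappa_2d/\sqrt\ell)^{\ell-1}\qquad\text{for all }2\leq\ell<d.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $H_2(d)=d-2$. For the lower bound, fix $\ell_0$ as in Theorem~\ref{thm:main} for $\varepsilon=1/4$. The values $\ell<\ell_0$ are covered by \eqref{eq:old} and $H_\ell(d)\geq1$, so only the range $d<\ell_0\ell$ remains.

The function $H_\ell(d)$ is nondecreasing in $d$. Indeed, given a facet normal, insert a new chain element with coefficient zero at a minimal position of a linear extension. It forms a maximizing block by itself, so the new vector is a facet normal by \cite[Lemma~4.8]{QL}. Thus $H_\ell(d)\geq H_\ell(\ell+1)\geq\ell^{\ell/2}2^{-O(\ell)}$, by the result for antichains recalled in Section~\ref{sec:intro}. This suffices when $d<\ell_0\ell$.
\end{proof}

\begin{corollary}\label{cor:four}
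$4/81\leq\liminf_{d\to\infty}H_4(d)/d^3\leq\limsup_{d\to\infty}H_4(d)/d^3<0.26$.
\end{corollary}

\begin{proof}
For $\ell=4$, the first bound of Theorem~\ref{thm:upper} has leading constant $(5\mathrm e/6)(5/3)^{3/2}(3/8)^3<0.26$. For the lower bound, take the normal of \cite[Theorem~4.22, Corollary~4.23]{QL} in dimension $s+2$. Its chain entries are negative, and its three isolated entries are positive with maximum $F(s)$. By Lemma~\ref{lem:graph}, its block digraph satisfies the hypotheses of Lemma~\ref{lem:realize} with $v=s$. Hence $H_4(d)\geq(d-3-s)F(s)$ for $d\geq s+4$. Take $s=\lfloor2d/3\rfloor$.
\end{proof}

\begin{remark}[Open problems]
Theorem~\ref{thm:main} determines the leading constant of $H_\ell(d)$ only up to a factor $\mathrm e^{o(\ell)}$. For each fixed $\ell\geq4$, the existence and the value of $\lim_dH_\ell(d)/d^{\ell-1}$ remain open. When $d/\ell$ stays bounded, Corollary~\ref{cor:range} gives the order of $H_\ell(d)^{1/(\ell-1)}$, but we do not know its asymptotic constant as a function of $d/\ell$.
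\end{remark}

\end{document}
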